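# Rates of Convergence to the Recession Operator, Almost Convexity and Convex Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract** For a maximal monotone operator $T$ on a real Banach space, we study how fast the graphs $tT$ approach a pair $(x,0)$ as $t\to0^+$. The distance is relaxed by means of the Fitzpatrick function, and in reflexive spaces it is equivalent to the ordinary one. The points $x$ at which it tends to zero form a convex set. We determine how far this convexity extends to power rates of convergence. On any countable set whose affine hull is not the whole space, and hence on any countable set in infinite dimensions, we characterise the families of exponents that occur. The only restriction is an inequality computed by a weighted convex hull peeling. We also obtain sharp exponents at nonzero normals to the domain, and for $n$-cyclically monotone operators of type (BR).

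**Keywords** Maximal monotone operators · Recession operators · Almost convexity · Fitzpatrick function · Convex layers

**Mathematics Subject Classification** 47H05 · 46N10 · 46B70 · 52A05

## Introduction

In a reflexive space, the domain of a maximal monotone operator $T$ has convex closure [13]. Eberhard and Wenczel [9] approach this *almost convexity* through the scaled graphs $tT=\{(y,ty^*)\mid (y,y^*)\in T\}$, whose upper limit as $t\to0^+$ is the recession operator. For operators of type (BR) they identify this limit with the normal cone operator of $\overline{\operatorname{dom}}\,T$ [9, Lemma 46]. They also assert almost convexity in every Banach space [9, Theorem 57]. That assertion is contradicted by the operator on $c_0$ which Boţ [3] derived from a construction of Yang [14]. Our proofs use no result of [9].

Although almost convexity does not extend to all spaces, the method of [9] suggests another improvement. Suppose we know how fast $tT$ approaches $(x,0)$ for several points $x$. What follows at a point of their convex hull? We pose the question in an arbitrary Banach space by using the functional in [9, (64)]. For the operator $tT$, its infimum is comparable to the square of the quantity $K_T$ below.

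**Definition 1** Let $T:X\rightrightarrows X^*$ be maximal monotone, with Fitzpatrick function $F_T$, and put $g_T:=F_T-\langle\cdot,\cdot\rangle$. For $t>0$ set

$$
\begin{aligned}
d_T(t;x,x^*)&:=\inf_{(y,y^*)\in T}\big\{\|x-y\|+\|x^*-ty^*\|\big\},\\
K_T(t;x,x^*)&:=\inf_{(y,y^*)\in X\times X^*}\Big\{\|x-y\|+\|x^*-ty^*\|+\sqrt{t\,g_T(y,y^*)}\Big\}.
\end{aligned}
$$

For $\beta\ge0$, let $D_\beta(T)$ be the set of $x$ with $K_T(t;x,0)=O(t^{1/(1+\beta)})$ as $t\to0^+$. The *order* of $T$ at $x$ is

$$\operatorname{ord}_T(x):=\inf\{\beta\mid x\in D_\beta(T)\}\in[0,\infty].$$

In a reflexive space, $x\in D_\beta(T)$ means that $T$ has a value of norm $O(r^{-\beta})$ within distance $r$ of $x$. In a Hilbert space it means that $\|x-(I+tT)^{-1}x\|=O(t^{1/(1+\beta)})$.

Our main result, Theorem 14, describes all finite-valued order functions on a countable set with proper affine hull. To a finite set $P$ with weights $\beta$ and a point $x_0\notin P$ we attach a peeling process. A point that reaches the outside of the remaining set at time $a$ is deleted at time $\max\{a,(1+a)/\beta(x)\}$. Let $A$ be the time at which $x_0$ leaves the convex hull. Then $\beta$ is an order function exactly when

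$$\beta(x_0)\le 1+1/A\qquad\text{for all }x_0\text{ and }P.$$

For example, take $k$ strictly nested triangles around $x_0$, in a plane within a space of dimension at least three. If the rate at their vertices is $O(t^{1/2})$, then the optimal exponent of $t$ at $x_0$ is $k/(2k+1)$. No three of the points need be collinear.

In Hilbert space the sets $D_\beta(T)$, $\beta>0$, are among the interpolation classes of D. Brézis [4]; see [7] for accretive operators. Those works compare descriptions of the classes by resolvents, semigroups and $K$-functionals. The standard proof of almost convexity, as in [9, Remark 45], implicitly gives the rate $O(t^{1/2})$ on $\operatorname{co}\operatorname{dom}T$. This corresponds to $\beta=0$ on $P$ above. We have not found the problem of prescribing the rates in this literature. Our construction borrows two familiar devices: rescaling supporting functionals layer by layer, as in Afriat's theorem [1], and prescribing exponents by adding pieces at different scales, as for Hölder exponents [11].

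Section 1 collects the tools and Sect. 2 defines the peeling. Section 3 proves the upper bound and Sect. 4 constructs the operators. Nonzero normals and cyclic monotonicity are treated in Sect. 5. The characterisation and its consequences are in Sect. 6.

## 1 Preliminaries

Throughout, $X$ is a real Banach space and $T$ is maximal monotone. We use $c/0=\infty$ for $c>0$ and $1/\infty=0$. Constants in $O(\cdot)$ may depend on everything except the running parameter.

By [10], $F_T$ is convex and

$$g_T(y,y^*)=\sup_{(w,w^*)\in T}\langle w-y,\,y^*-w^*\rangle\ge0, \tag{1}$$

with equality exactly on $T$. For $z_i=(y_i,y_i^*)$ and $0<\lambda<1$, convexity of $F_T$ gives the transportation formula (cf. [5])

$$g_T(\lambda z_1+(1-\lambda)z_2)\le\lambda g_T(z_1)+(1-\lambda)g_T(z_2)+\lambda(1-\lambda)\langle y_1-y_2,y_1^*-y_2^*\rangle. \tag{2}$$

Taking $\lambda=1/2$, we obtain

$$\langle y_1-y_2,y_1^*-y_2^*\rangle\ge-2g_T(z_1)-2g_T(z_2). \tag{3}$$

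As $t\to0^+$, $K_T(t;x,0)$ decreases to the distance from $x$ to $\Pr_X\operatorname{dom}F_T$. By [2, Theorem 3.6], this limit vanishes exactly on $\overline{\operatorname{co}}\operatorname{dom}T$.

We say that $T$ is of *type (BR)* if, whenever $\rho,\sigma>0$ and $g_T(y,y^*)<\rho\sigma$, some $(w,w^*)\in T$ satisfies $\|w-y\|\le\rho$ and $\|w^*-y^*\|\le\sigma$. This holds in reflexive spaces and for subdifferentials; see [5, 12].

We need the following form of the Debrunner–Flor theorem [8]. If $Q\subseteq X^*$ is nonempty, convex and weak\* compact, $\Gamma\subseteq X\times Q$ is monotone and $z\in X$, then $\Gamma\cup\{(z,z^*)\}$ is monotone for some $z^*\in Q$. By Zorn's lemma, any single-valued such $\Gamma$ extends to a monotone map $X\to Q$.

**Lemma 2**

1. *We have $x\in D_\beta(T)$ if and only if there are pairs $(y_r,y_r^*)$ such that, as $r\to0^+$,*
$$\|y_r-x\|=O(r),\qquad \|y_r^*\|=O(r^{-\beta}),\qquad g_T(y_r,y_r^*)=O(r^{1-\beta}). \tag{4}$$
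2. *Always $K_T\le d_T$. If $T$ is of type (BR), then $d_T\le2K_T$, and the pairs in (4) may be taken in $T$.*
3. *In a Hilbert space, with $J_t:=(I+tT)^{-1}$,*
$$\tfrac12\|x-J_t(x+x^*)\|\le d_T(t;x,x^*)\le2\|x-J_t(x+x^*)\|.$$

*Proof* Part 1: Put $t=r^{1+\beta}$. Then (4) says that each of the three terms defining $K_T(t;x,0)$ is $O(r)$.

Part 2: The first inequality holds because $g_T=0$ on $T$. For the second, apply (BR) with any $\rho>\sqrt{t\,g_T(y,y^*)}$ and $\sigma=\rho/t$. The last claim follows as in Part 1.

Part 3: For the upper bound take $y=J_t(x+x^*)$ and $ty^*=x+x^*-y$. For any $(y,y^*)\in T$ we have $y=J_t(y+ty^*)$. Since $J_t$ is nonexpansive, $\|J_t(x+x^*)-x\|\le2\|x-y\|+\|x^*-ty^*\|$. □

**Lemma 3** *Let $\|e\|=1$ and $\beta\ge0$. Suppose $(x+he,w_h^*)\in T$ for $0<h\le1$, with $\|w_h^*\|=O(h^{-\beta})$. Then $d_T(t;x,0)=O(t^{1/(1+\beta)})$. If, in addition, for every $\varepsilon>0$ there are arbitrarily small $h$ with*

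$$-\langle e,w_h^*\rangle\ge h^{\varepsilon-\beta}, \tag{5}$$

*then $\operatorname{ord}_T(x)=\beta$.*

*Proof* For the first claim take $h=t^{1/(1+\beta)}$. Now suppose $x\in D_\theta(T)$. Let $h$ satisfy (5), put $w=x+he$ and $r=h^{1+2\varepsilon}$, and take $(y_r,y_r^*)$ from (4) with exponent $\theta$. By (1),

$$h^{1+\varepsilon-\beta}-O(h^{1+2\varepsilon-\beta})\le\langle y_r-w,w_h^*\rangle\le\langle y_r-w,y_r^*\rangle+g_T(y_r,y_r^*)=O(hr^{-\theta}).$$

Hence $\beta-\varepsilon\le\theta(1+2\varepsilon)$ for every $\varepsilon>0$, and so $\theta\ge\beta$. □

## 2 A Peeling Process for Weighted Finite Sets

Fix a finite set $P\subseteq X$, a point $x_0\notin P$ and weights $\beta:P\to[0,\infty)$. Let $P'\subseteq P$ with $x_0\in\operatorname{co}P'$. Call $x\in P'$ *inner in $P'$* if $x=(1-s)x_0+sz$ for some $z\in\operatorname{co}P'$ and $0<s<1$. Otherwise call $x$ *outer in $P'$*.

Every vertex of $\operatorname{co}P'$ is outer. If $x_0\in\operatorname{ri}\operatorname{co}P'$, the outer points are the points of $P'$ on the relative boundary of $\operatorname{co}P'$.

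**Definition 4** Start with $P_0:=P$ and $a_0:=0$. As long as $x_0\in\operatorname{co}P_j$ and $a_j<\infty$, perform the following step.

1. To each outer point $x$ of $P_j$ that is not yet labelled, give the labels
$$i(x):=j,\qquad b(x):=\max\Big\{a_j,\ \frac{1+a_j}{\beta(x)}\Big\}.$$
2. Let $a_{j+1}$ be the least value of $b$ on the labelled points of $P_j$. Delete the points attaining it to obtain $P_{j+1}$.

Each step deletes a point, so the process stops at some index $J\ge0$. Put $A(x_0,P,\beta):=a_J\in[0,\infty]$.

By construction, $a_0\le a_1\le\dots\le a_J$, and

$$b(y)\le a_j\qquad\text{for all }y\in P\setminus P_j. \tag{6}$$

**Remark 5** Suppose $\beta$ is a positive constant. By induction, each step deletes all the outer points, and $a_j=\beta^{-1}+\dots+\beta^{-j}$. The number of steps $k:=J$ is independent of $\beta$, and we call it the *depth* of $x_0$ in $P$. For $k\ge1$,

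$$1+\frac1{A(x_0,P,\beta)}=\beta+\frac1{1+\beta+\dots+\beta^{k-1}}. \tag{7}$$

For points in general position, $k$ is the number of convex layers of $P$ that surround $x_0$, in the usual sense of computational geometry [6].

## 3 Upper Bounds for the Order

The argument uses an auxiliary exponent that has exact convexity properties. It records that the values of $T$ may be much smaller along a subspace than across it.

**Definition 6** Let $E\subseteq X$ be a finite-dimensional subspace and $a>0$. Call $x$ *$(a,E)$-accessible* if there are pairs $(y_M,y_M^*)$ such that, as $M\to\infty$,

$$\|y_M-x\|=O(M^{-a}),\qquad\|y_M^*\|=O(M^{1+a}),\qquad g_T(y_M,y_M^*)=O(M),$$

and $\langle u,y_M^*\rangle=O(M)$ for every $u\in E$. Let $\alpha_E(x)\in[0,\infty]$ be the supremum of these $a$, with value $0$ if there are none.

Replacing $M$ by $M^{a'/a}$ shows that an $(a,E)$-accessible point is $(a',E)$-accessible for $0<a'<a$. Clearly $\alpha_{E'}\ge\alpha_E$ when $E'\subseteq E$.

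**Lemma 7**

1. *We have $\alpha_E\ge1/\operatorname{ord}_T$ and $\operatorname{ord}_T\le1+1/\alpha_E$.*
2. *The function $\alpha_E$ is quasiconcave on every translate of $E$.*
3. *If $0<a<\infty$ and $\alpha_E\ge a$ on a neighbourhood of $x$ in $x+E$, then $\alpha_E(x)\ge(1+a)/\operatorname{ord}_T(x)$.*

*Proof* Part 1: If $x\in D_\beta(T)$ with $\beta>0$, then (4) with $r=M^{-1/\beta}$ shows that $x$ is $(1/\beta,E)$-accessible. If $x$ is $(a,E)$-accessible, the substitution $r=M^{-a}$ gives (4) with $\beta=1+1/a$.

Part 2: Let $x_1,x_2$ be $(a,E)$-accessible, with $x_1-x_2\in E$. Denote their pairs by $(y_i,y_i^*)$, suppressing $M$. Then

$$\langle y_1-y_2,y_1^*-y_2^*\rangle=\langle x_1-x_2,y_1^*-y_2^*\rangle+O(M^{-a}M^{1+a})=O(M).$$

By (2), $g_T=O(M)$ on convex combinations of the two pairs. The other three estimates also pass to convex combinations. So every point of $[x_1,x_2]$ is $(a,E)$-accessible.

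Part 3: By Part 1 the order at $x$ is finite. Let $0<a'<a$ and $\beta>\operatorname{ord}_T(x)$, and put $b:=(1+a')/\beta$. It suffices to show that $\alpha_E(x)\ge b$, and we may assume $b>a'$. Taking $r=M^{-b}$ in (4) gives pairs with

$$\|y-x\|=O(M^{-b}),\qquad\|y^*\|=O(M^{1+a'}),\qquad g_T(y,y^*)=O(M^{1+a'-b})=O(M).$$

For any sufficiently small $u\in E$, the point $x+u$ is $(a',E)$-accessible, say by pairs $(w,w^*)$. Since $w-y=u+O(M^{-a'})$, inequality (3) yields

$$\langle u,y^*\rangle\le\langle u,w^*\rangle+O(M^{-a'})\big(\|y^*\|+\|w^*\|\big)+O(M).$$

The right side is $O(M)$. The same argument applies to $-u$, with the same pairs $(y,y^*)$. Hence $\langle u,y^*\rangle=O(M)$ for all $u\in E$, and $x$ is $(b,E)$-accessible. □

**Proposition 8** *Let $P$ be finite, $x_0\notin P$ and $\beta:P\to[0,\infty)$. If $\operatorname{ord}_T\le\beta$ on $P$, then*

$$\operatorname{ord}_T(x_0)\le1+1/A(x_0,P,\beta).$$

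*Proof* There is nothing to prove if $J=0$. For $j<J$, let $F_j$ be the face of $\operatorname{co}P_j$ with $x_0\in\operatorname{ri}F_j$, and put $E_j:=\operatorname{span}(F_j-x_0)$. A face of a convex set contains every convex subset whose relative interior it meets. Hence the $F_j$ and the $E_j$ decrease with $j$. We prove by induction that

$$\alpha_{E_j}\ge a_{j+1}\quad\text{on }F_j\qquad(0\le j<J). \tag{8}$$

By Lemma 7, part 2, it suffices to check (8) at a vertex $x$ of $F_j$. Such a point is outer in $P_j$, so $i:=i(x)\le j$ and $b(x)\ge a_{j+1}$. If $i=0$, then Lemma 7, part 1, gives $\alpha_{E_j}(x)\ge1/\beta(x)=b(x)$.

If $i\ge1$, then $x$ was inner in $P_{i-1}$. So it lies strictly between $x_0$ and some $z\in\operatorname{co}P_{i-1}$. As $x$ belongs to the face $F_{i-1}$, so does $z$. Since $x_0\in\operatorname{ri}F_{i-1}$, it follows that $x\in\operatorname{ri}F_{i-1}$. The induction hypothesis and Lemma 7, part 3, now give

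$$\alpha_{E_j}(x)\ge\alpha_{E_{i-1}}(x)\ge\max\{a_i,(1+a_i)/\beta(x)\}=b(x).$$

This proves (8). In particular $\alpha_{E_{J-1}}(x_0)\ge a_J$, and Lemma 7, part 1, completes the proof. □

## 4 Construction of Operators with Prescribed Orders

Keep the notation of Sect. 2. Put $Y:=\operatorname{span}(P-x_0)$ and suppose that $e\notin Y$ is a unit vector. We extend linear functionals on $Y$ to elements of $X^*$ that vanish at $e$. We also fix $e^*\in X^*$ with $e^*|_Y=0$ and $\langle e,e^*\rangle=1$.

When $A(x_0,P,\beta)<\infty$ we have $x_0\notin\operatorname{co}P_J$. In that case put

$$R:=(P\setminus P_J)\cup\{x_0\},\qquad i(x_0):=J.$$

All other points of $R$ have $i(x)<J$.

**Lemma 9** *If $A(x_0,P,\beta)<\infty$, there are linear functionals $\tau_x$ on $Y$, for $x\in R$, with the following properties.*

1. *For $x\in R$ and $y\in P_{i(x)}\cup\{x_0\}$ we have $\langle x-y,\tau_x\rangle\ge0$. For $y\in P_J$ we have $\langle x_0-y,\tau_{x_0}\rangle\ge1$.*
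2. *For $x,y\in R$ we have $\langle x-y,\tau_x-\tau_y\rangle\ge0$. This quantity is at least $1$ when $i(x)\ne i(y)$.*

*Proof* Obtain $\tau_{x_0}$ by strictly separating $x_0$ from $\operatorname{co}P_J$, taking $\tau_{x_0}=0$ if $P_J$ is empty.

Let $x\in R\setminus\{x_0\}$. As $x$ is outer in $P_{i(x)}$, the vector $x-x_0$ lies outside the convex cone generated by the finite set $P_{i(x)}-x$. Farkas' lemma gives $\ell_x$ with

$$\langle x-x_0,\ell_x\rangle>0,\qquad\langle x-y,\ell_x\rangle\ge0\quad(y\in \operatorname{co}P_{i(x)}).$$

Consequently $\langle x-y,\ell_x\rangle>0$ whenever $y=x_0$ or $y$ is inner in $P_{i(x)}$. This covers every $y\in R$ with $i(y)>i(x)$.

Put $\tau_x:=\lambda_{i(x)}\ell_x$. Choose $\lambda_{J-1},\dots,\lambda_0>0$ in this order, each so large that $\langle x-y,\tau_x-\tau_y\rangle\ge1$ whenever $i(x)<i(y)$. Property 1 holds by construction. It implies property 2 in the remaining case $i(x)=i(y)$. □

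The next lemma produces a bounded map that respects all the prescribed bounds and, at one arbitrarily small scale, attains the bound at $x_0$.

**Lemma 10** *Extend $\beta$ to $x_0$ by a finite positive value satisfying*

$$\beta(x_0)\le1+1/A(x_0,P,\beta). \tag{9}$$

*There is $c>0$ such that, for every sufficiently small $h_0>0$, some bounded monotone map $B:X\to X^*$ satisfies:*

1. *$\langle e,B(z)\rangle\le0$ for all $z\in X$;*
2. *$\|B(x+he)\|\le h^{-\beta(x)}$ for $x\in P\cup\{x_0\}$ and $0<h\le1$;*
3. *$-\langle e,B(x_0+h_0e)\rangle\ge c\,h_0^{-\beta(x_0)}$.*

*Proof* *Case $\beta(x_0)\le1$.* Choose an inner product on $Y$ for which $|y-x_0|\ge1$ on $P$. For $y\in P$, let $\tau_y$ be the inner product with $y-x_0$. Given $h_0\le1$, consider the pairs

$$(y+he,\tau_y)\ \ (y\in P,\ h\ge0),\qquad(x_0+ke,-e^*/h_0)\ \ (0\le k\le h_0),\qquad(x_0+ke,0)\ \ (k>h_0).$$

The monotonicity product between the first two families is $|y-x_0|^2+(h-k)/h_0\ge0$. All other products are plainly nonnegative. Extend this set to a monotone map $G$ on $X$ with values in the convex hull of its finitely many values. Let $C$ bound $\|e^*\|$ and all $\|\tau_y\|$. Then $B:=h_0^{1-\beta(x_0)}G/C$ has the three properties, with $c=1/C$.

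*Case $\beta(x_0)>1$.* By (9), $a_J<\infty$ and

$$b(x_0):=(1+a_J)/\beta(x_0)\ge a_J.$$

For every $x\in R$ we then have $0<b(x)<\infty$ and

$$1+a_{i(x)}\le\beta(x)b(x). \tag{10}$$

Take $\tau_x$ from Lemma 9 and put

$$C:=2+\max\{|\langle x-y,\tau_x\rangle|\mid x\in R,\ y\in P\cup\{x_0\}\}.$$

For a parameter $M\ge1$ define

$$\eta_x:=M^{-b(x)},\quad V_x:=CM^{a_{i(x)}}\quad(x\in R),\qquad\eta_y:=0\quad(y\in P_J),\qquad h_0:=\eta_{x_0}/C.$$

As $M$ varies, $h_0$ takes every value in $(0,1/C]$. Let $\Gamma$ consist of two kinds of pairs:

- the *zero pairs* $(y+he,0)$, where $y\in P\cup\{x_0\}$ and $h\ge\eta_y$;
- the *active pairs* $(x+ke,\tau_x-V_xe^*)$, where $x\in R$, with $k=0$ if $x\ne x_0$ and $0\le k\le h_0$ if $x=x_0$.

For active pairs we have $k<\eta_x$, so $\Gamma$ is single-valued. We also have $kV_x\le1$, because $b(x_0)\ge a_J$.

We check that $\Gamma$ is monotone. The product between an active pair and a zero pair is

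$$\langle x-y,\tau_x\rangle+(h-k)V_x.$$

There are four cases.

- If $y=x$, it is nonnegative since $h\ge k$.
- If $y\in P\setminus P_{i(x)}$, then (6) gives $hV_x\ge C$. The product is at least $-(C-2)+C-1>0$.
- If $x\ne x_0$ and $y\in P_{i(x)}\cup\{x_0\}$, both terms are nonnegative.
- If $x=x_0$ and $y\in P_J$, the first term is at least $1$ and the second at least $-1$.

Two active pairs over the same point have the same value. Over distinct points $x,y\ne x_0$, their product is $\langle x-y,\tau_x-\tau_y\rangle\ge0$. Over $x_0$ and $y\neq x_0$, it is

$$\langle x_0-y,\tau_{x_0}-\tau_y\rangle-k(V_{x_0}-V_y)\ge1-1=0.$$

Extend $\Gamma$ to a monotone map $G$ on $X$ with values in the convex hull of its finitely many values, and put $v:=-\langle e,G\rangle$. Then $v\ge0$ and $\|G\|\le C'(1+v)$, where $C':=\max\{\|e^*\|,\max_{x\in R}\|\tau_x\|\}$ is independent of $M$.

By monotonicity, $h\mapsto v(x+he)$ is nonincreasing. For $x\in R$ and $0<h<\eta_x$ we therefore have $v(x+he)\le V_x$, and (10) gives

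$$M\|G(x+he)\|\le2CC'M^{1+a_{i(x)}}\le2CC'\eta_x^{-\beta(x)}\le2CC'h^{-\beta(x)}.$$

At all other points occurring in property 2, $G$ vanishes. Finally,

$$Mv(x_0+h_0e)=CM^{1+a_J}=C(Ch_0)^{-\beta(x_0)}.$$

Hence $B:=MG/(2CC')$ has the three properties. □

**Proposition 11** *Let $S\subseteq X$ be nonempty and countable, with $\operatorname{aff}S\ne X$, and let $\beta:S\to[0,\infty)$. Let $S_0$ be the set of $x_0\in S$ such that every finite subset of $S\setminus\{x_0\}$ lies in a finite $P\subseteq S\setminus\{x_0\}$ satisfying (9). Then there is a maximal monotone $T$ with*

$$d_T(t;x,0)=O\big(t^{1/(1+\beta(x))}\big)\quad(x\in S),\qquad\operatorname{ord}_T(x)=\beta(x)\quad(x\in S_0).$$

*Proof* Where $\beta(x)=0$, the first conclusion implies the second. If $\beta$ vanishes on $S_0$, take $T=X\times\{0\}$.

Otherwise fix a unit vector $e\notin\operatorname{span}(S-S)$. Let $(x_\nu)_{\nu\ge1}$ list the points of $S_0$ with $\beta>0$, each infinitely often. Choose finite sets $P^\nu\subseteq S\setminus\{x_\nu\}$ satisfying (9) at $x_\nu$, such that every point of $S$ lies in $P^\nu\cup\{x_\nu\}$ for all large $\nu$.

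Let $c_\nu$ be the constant of Lemma 10 for these data. Take the corresponding map $B_\nu$ at a scale $h_\nu\le1/\nu$ so small that $h_\nu^{1/\nu}\le2^{-\nu}c_\nu$. Define

$$B:=\sum_{\nu\ge1}2^{-\nu}B_\nu\qquad\text{on }S+(0,1]e.$$

For fixed $x\in S$, all but finitely many $\nu$ satisfy $\|B_\nu(x+he)\|\le h^{-\beta(x)}$ on $(0,1]$, and the remaining maps are bounded. So the series converges in norm, $B$ is monotone, and $\|B(x+he)\|=O(h^{-\beta(x)})$. Since every $\langle e,B_\nu\rangle$ is nonpositive,

$$-\langle e,B(x_\nu+h_\nu e)\rangle\ge h_\nu^{1/\nu-\beta(x_\nu)}.$$

By Lemma 3, any maximal monotone extension $T$ of $B$ has the required properties. □

## 5 Nonzero Normals and Cyclic Monotonicity

The order at $x$ also controls the convergence at the other points of the normal cone over $x$. This gives a sharp rate in [9, Lemma 46].

**Proposition 12** *If $x\in D_\beta(T)$ and $x^*\in N_{\overline{\operatorname{co}}\operatorname{dom}T}(x)$, then*

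$$K_T(t;x,x^*)=O\big(t^{1/(1+2\beta)}\big).$$

*For each $\beta>0$ there is an example in $\mathbb R^2$ with a matching lower bound.*

*Proof* Take the pairs (4) and put $t=r^{\beta+1/2}$. By (1) and the normality of $x^*$,

$$t\,g_T(y_r,y_r^*+x^*/t)\le t\,g_T(y_r,y_r^*)+\langle x-y_r,x^*\rangle=O(r).$$

Also $t\|y_r^*\|=O(r^{1/2})$. So the pair $(y_r,y_r^*+x^*/t)$ gives $K_T(t;x,x^*)=O(r^{1/2})$, as required.

For the example, consider the pairs

$$\big((0,h),(-h^{-\beta},0)\big)\quad(h>0),\qquad\big((r,0),(-r^{-2\beta},-r^{-2\beta-1})\big)\quad(r>0).$$

Each family is monotone. The product between them is $rh^{-\beta}+hr^{-2\beta-1}-r^{1-2\beta}$. Its first term is at least $r^{1-2\beta}$ when $h\le r^2$, and so is its second when $h\ge r^2$. The union therefore has a maximal monotone extension $T$, and $0\in D_\beta(T)$.

Test any pair of $T$ against the second family, multiply by $r^{1+2\beta}$ and let $r\to0$. This shows that $\operatorname{dom}T$ lies in the closed upper half-plane, so $x^*=(0,-1)$ is normal at $0$. The second family also gives $J_t(x^*)=(t^{1/(1+2\beta)},0)$. By Lemma 2, $K_T(t;0,x^*)\ge\frac14t^{1/(1+2\beta)}$. □

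Recall that $T$ is *$n$-cyclically monotone* if $\sum_j\langle z_{j+1}-z_j,z_j^*\rangle\le0$ for all pairs $(z_j,z_j^*)\in T$ indexed modulo $n$. Comparison of the next result with (7) shows that this property is worth exactly $n-1$ convex layers.

**Proposition 13** *Let $n\ge3$ and $\beta>0$, and let $T$ be $n$-cyclically monotone and of type (BR). If $P\subseteq D_\beta(T)$ is finite, then*

$$\operatorname{ord}_T\le\beta+\frac1{1+\beta+\dots+\beta^{n-2}}\qquad\text{on }\operatorname{co}P.$$

*For all such $n$ and $\beta$, the bound is attained by an example in $\mathbb R^2$.*

*Proof* Put $k=n-1$ and $a_j=\beta^{-1}+\dots+\beta^{-j}$, with $a_0=0$. Let $x\in P$. For $1\le j\le k$, Lemma 2 provides $(y_j,y_j^*)\in T$ with

$$\|y_j-x\|=O(M^{-a_j}),\qquad\|y_j^*\|=O(M^{1+a_{j-1}}).$$

For $(w,w^*)\in T$, the cycle $w,y_k,\dots,y_1$ gives

$$\langle w-y_k,y_1^*-w^*\rangle\le\langle y_1-y_k,y_1^*\rangle+\sum_{j=2}^k\langle y_j-y_{j-1},y_j^*\rangle.$$

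The right side is $O(M)$ and does not depend on $(w,w^*)$. Thus $g_T(y_k,y_1^*)=O(M)$, while $\|y_1^*\|=O(M)$. So $x$ is $(a_k,E)$-accessible for every $E$. Take $E=\operatorname{span}(P-P)$, and apply parts 1 and 2 of Lemma 7 together with (7). The example is given in the Appendix. □

## 6 The Limits of Almost Convexity

**Theorem 14** *Let $X$ be a real Banach space, let $S\subseteq X$ be a nonempty countable set with $\operatorname{aff}S\ne X$, and let $\beta:S\to[0,\infty)$. The following are equivalent.*

1. *There is a maximal monotone $T:X\rightrightarrows X^*$ with $\operatorname{ord}_T=\beta$ on $S$.*
2. *For every $x_0\in S$ and every finite $P\subseteq S\setminus\{x_0\}$,*
$$\beta(x_0)\le1+\frac1{A(x_0,P,\beta)}.$$

*When these hold, $T$ can be chosen so that, for each $x\in S$, the number $1/(1+\beta(x))$ is the largest $\theta\le1$ with $d_T(t;x,0)=O(t^\theta)$.*

*Proof* Proposition 8 shows that 1 implies 2. Under 2, Proposition 11 applies with $S_0=S$. This gives 1, and also the last assertion because $K_T\le d_T$. □

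The affine hull here is the algebraic one. The hypothesis on it is therefore automatic in infinite dimensions, even for dense $S$. In finite dimensions it cannot simply be dropped, because interior points of $\operatorname{co}S$ must lie in $\operatorname{dom}T$ and so have order zero. In a Hilbert space, Lemma 2 makes Theorem 14 a characterisation of the exponents in the convergence $J_tx\to x$ on $S$.

**Corollary 15** *Let $P$ be finite with $\operatorname{aff}P\ne X$, let $x_0\in\operatorname{co}P\setminus P$ have depth $k$ in $P$, and let $\beta>0$. Among maximal monotone operators with $P\subseteq D_\beta(T)$, the largest possible order at $x_0$ is*

$$\beta+\frac1{1+\beta+\dots+\beta^{k-1}}.$$

*Proof* The upper bound follows from Proposition 8 and (7). For attainment, give $x_0$ this weight and apply Proposition 11 to $S=P\cup\{x_0\}$. □

Thus no finite amount of surrounding data of order $\beta$ forces order $\beta$ at a new point of a proper affine subspace. Nevertheless, for orders at least $1$, convexity can fail only on a thin set.

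**Corollary 16** *Let $T$ be maximal monotone and let $L\subseteq X$ be a finite-dimensional affine subspace. There is a quasiconvex $q:L\to[1,\infty]$ with $\max\{\operatorname{ord}_T,1\}\le q$ on $L$. Equality holds outside a countable union of boundaries, relative to $L$, of convex sets. In particular it holds almost everywhere on $L$.*

*Proof* Let $E$ be the direction space of $L$ and put $q:=1+1/\alpha_E$. Lemma 7 gives quasiconvexity and the inequality. Suppose that $x$ lies on the boundary of none of the convex sets $\{y\in L\mid\alpha_E(y)\ge a\}$ with $a>0$ rational.

If $\alpha_E(x)$ is $0$ or $\infty$, equality follows from part 1 of Lemma 7. Otherwise part 3 gives $\operatorname{ord}_T(x)\ge(1+a)/\alpha_E(x)$ for every positive rational $a<\alpha_E(x)$. Hence $\operatorname{ord}_T(x)\ge q(x)$. □

**Remark 17** Exceptional hypersurfaces do occur. Let $\beta>0$. For $x\in\mathbb R^d$ with $|x|\le1$ and for $h>0$, the function $(|x|^2-1)h^{-\beta}$ is convex in $x$ and concave in $h$. Its saddle operator

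$$(x,h)\mapsto\big(2xh^{-\beta},\ -\beta(1-|x|^2)h^{-\beta-1}\big)$$

is therefore monotone. By Lemma 3, any maximal monotone extension has order $\beta+1$ in the open unit ball of $L=\mathbb R^d\times\{0\}$, and order at most $\beta$ on the unit sphere of $L$. If a quasiconvex $q$ equals $\beta+1$ almost everywhere in the ball, then the points of the sphere with $q<\beta+1$ lie in a hyperplane of $L$. All the other points of the sphere are exceptional.

We do not characterise order functions pointwise on uncountable sets, nor the joint behaviour of the rates at several nonzero normals.

## Appendix

*The example for Proposition 13.* Put

$$k=n-1,\qquad p=(1+\beta+\dots+\beta^{k-1})^{-1}\in(0,1),\qquad\gamma=p\beta^k,$$

so that $1+\gamma=\beta+p$. For $0\le j\le k$ define

$$\sigma_j:=\beta^{k-j},\qquad\mu_j:=p\sum_{1\le i\le j}\sigma_i,\qquad\kappa_j:=\gamma\sum_{j<i\le k}\sigma_i.$$

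Then $\mu_0=\kappa_k=0$, $\mu_k=1$ and $\kappa_0=\sigma_0$. Since $(p-\gamma)\sigma_j=\sigma_j-\sigma_{j-1}$, induction gives $\mu_j+\kappa_j=\sigma_j$. Let $\mu,\kappa,N$ be the sums of the $\mu_j,\kappa_j,\sigma_j$ respectively. Then $N=\mu+\kappa$ and $pN=1+\gamma$.

On $\Omega=(-1,1)\times(0,\infty)$ define

$$T(s,h):=q^ph^{-\gamma}\Big(\frac{2\mu s}{q},\ -\frac\kappa h\Big),\qquad q:=1-s^2.$$

Take points $z_j=(s_j,h_j)\in\Omega$, indexed modulo $n$, and write $W_j:=q_j^ph_j^{-\gamma}$. We claim that

$$\prod_{j=0}^k\Big(W_j\frac{q_{j+1}}{q_j}\Big)^{\mu_j}\Big(W_j\frac{h_{j+1}}{h_j}\Big)^{\kappa_j}=W_0^N.$$

For $j\ge1$, the exponent of $q_j$ on the left is $p\sigma_j-\mu_j+\mu_{j-1}=0$, and that of $h_j$ is $-\gamma\sigma_j-\kappa_j+\kappa_{j-1}=0$. For $j=0$ they are $\gamma+1=pN$ and $-\beta^k(1+\gamma)=-\gamma N$. This proves the claim.

Apply the weighted arithmetic–geometric mean inequality to this identity, and sum over the cyclic shifts of the points. We get

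$$\sum_jW_j\Big[\mu\Big(\frac{q_{j+1}}{q_j}-1\Big)+\kappa\Big(\frac{h_{j+1}}{h_j}-1\Big)\Big]\ge0.$$

Since $q_{j+1}-q_j\le-2s_j(s_{j+1}-s_j)$, it follows that $\sum_j\langle z_{j+1}-z_j,T(z_j)\rangle\le0$. So $T$ is $n$-cyclically monotone, and in particular monotone.

For maximality, note that $T$ is continuous and that $|T|\to\infty$ at every boundary point of $\Omega$, because $p<1$. Fix a closed ball in $\Omega$ with centre $c$ and radius $\rho$. Monotonicity against the points of this ball gives

$$\langle w-c,T(w)\rangle\ge\rho|T(w)|-O(1)$$

for $w$ in bounded subsets of $\Omega$. Let $(z,z^*)$ be monotonically related to $T$. If $z\notin\Omega$, let $w$ approach the boundary along the segment from $c$ to $z$. Then $\langle z-c,T(w)\rangle\to\infty$, contradicting $\langle z-c,z^*-T(w)\rangle\ge0$. So $z\in\Omega$. Testing with $w=z\pm\varepsilon u$ and letting $\varepsilon\to0$ gives $z^*=T(z)$.

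Finally, $|T(\pm(1-r),r)|=O(r^{p-1-\gamma})=O(r^{-\beta})$, so $(\pm1,0)\in D_\beta(T)$. As $T(0,h)=(0,-\kappa h^{-1-\gamma})$, Lemma 3 shows that the order at their midpoint is $1+\gamma=\beta+p$. □
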